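# Noise Calibration from Pairwise Overlaps for DP-SGD with Arbitrary Participation and Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training combines Gaussian noise, possibly correlated across steps, with randomly formed minibatches. Its privacy is that of a Gaussian tested against a Gaussian mixture. We determine the least noise that gives $(\varepsilon,\delta)$-differential privacy, up to absolute constant factors in the noise and in $\delta$. The result covers every distribution of a record's participation pattern, every nonnegative strategy matrix, every $\varepsilon\ge0$ and every $0<\delta\le\frac14$. The formula uses only inner products between the components of the mixture.

The lower bound comes from a converse to the chi-square method. Every Gaussian mixture splits into a part with bounded second moment and a part that one test detects once the noise is divided by slightly more than $\sqrt2$. The constant $\sqrt2$ is optimal. The upper bound comes from a moments accountant whose order is a stopping time. For membership inference under random allocation, we show that the closed-form noise multiplier of Ertan and van Dijk is at most four times the exact one, for all numbers of steps and epochs and all total-variation targets below $\frac12$.

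## 1 Introduction

In DP-SGD and its variants with correlated noise, a record shifts the released values by a random vector $\theta$, which encodes the steps in which the record was used. With noise multiplier $\sigma$, an attacker has to distinguish

$$P=N(0,I_n)\qquad\text{from}\qquad Q_\sigma=\sum_\theta\pi(\theta)\,N(\theta/\sigma,I_n),\tag{1}$$

where $\pi$ is the distribution of $\theta$. Noise calibration asks for the least $\sigma$ at which this pair meets a privacy target.

Ertan and van Dijk (2026b) asked whether a formula can take the place of a numerical search for $\sigma$. They considered independent noise and random allocation, in which a record joins one uniformly chosen step out of $M$ in each of $E$ epochs. For a target $\lambda<\frac12$ on the total variation, they showed that

$$\sigma(M,E,\lambda)=\Bigl[\ln\Bigl\{1+M\bigl((1+4\lambda^2)^{1/E}-1\bigr)\Bigr\}\Bigr]^{-1/2}\tag{2}$$

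is enough noise. Their tool is available for every mixture. If $\theta,\theta'$ are independent draws from $\pi$, then

$$\chi^2(\sigma):=\chi^2(Q_\sigma\|P)=\mathbb E\,e^{\langle\theta,\theta'\rangle/\sigma^2}-1,\qquad d_{\rm TV}(P,Q_\sigma)\le\tfrac12\sqrt{\chi^2(\sigma)}.\tag{3}$$

We call $\langle\theta,\theta'\rangle$ the *overlap*. With independent noise it counts the steps that two records share.

Their work leaves two questions. The first is how much noise such a formula can waste. Their Appendix D shows that the total variation can tend to zero while $\chi^2$ stays fixed, so (3) has no converse at the same $\sigma$. Yet for one epoch and $M\to\infty$, the barrier $\sigma\ge1/\sqrt{2\ln M}$ of Ertan and van Dijk (2026a) puts (2) within a factor $\sqrt2+o(1)$ of the optimum. The second question is whether there is a formula for the whole privacy profile.

We answer both for general mechanisms, the second up to absolute constants. The factor $\sqrt2$ turns out to be a property of all Gaussian mixtures. For the profile, the answer is easiest to state when all components play the same role and $\delta\le\varepsilon\le1$. Put $\ell=1+\ln(\varepsilon/\delta)$, and let $S$ be the sum of $\lceil\ell/\varepsilon\rceil$ independent draws from $\pi$. Up to an absolute constant factor, the optimal $\sigma$ is the least one for which

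$$\Pr_S\Bigl(\mathbb E_\theta\,e^{\langle\theta,S\rangle/\sigma^2}>e^{\varepsilon}\Bigr)\le e^{-\ell}.\tag{4}$$

No Gaussian integral or likelihood ratio remains in this condition.

**Contributions.**

1. *A sharp converse to the chi-square bound* (Theorem 3.1). For every Gaussian mixture, the second moment method locates the detection threshold to within a factor $\sqrt2$ in the noise, provided that unlikely components may be discarded. No smaller factor is possible (Corollary 3.2).
2. *Near-optimality of the closed form at every size* (Theorem 3.3). The multiplier (2) is at most four times the exact one for all $M$, $E$ and $\lambda<\frac12$. A chi-square formula is also tight up to constants with correlated noise (Corollary 4.3).
3. *The optimal noise for every $(\varepsilon,\delta)$* (Theorem 4.1). This is our main result. It proves (4) and its extension to all mixtures with nonnegative overlaps. The constants do not depend on the sampling scheme, the noise correlation, the number of steps or the target.

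**Organization.** Section 2 describes the mechanisms and their mixtures. Section 3 gives the converse and applies it to membership inference. Section 4 treats the privacy profile, and Section 5 covers related work and limitations. All proofs are in Appendix B.

## 2 Setting

We first reduce training to the pair (1). The later sections concern this pair alone.

**The training algorithm.** Training has $n$ steps, and gradients are clipped to norm one. Each record draws a participation vector $x\in\{0,1\}^n$ from a fixed distribution, independently of the other records. Poisson subsampling, random allocation with fresh or reused batches, and sampling with a minimum separation are examples. Row $j$ of a matrix $g$ is the sum of the clipped gradients of step $j$. The algorithm releases the rows of $Cg+\sigma Z$ in order, where $Z$ is standard Gaussian and the strategy matrix $C$ is lower triangular with nonnegative entries. DP-SGD is the case $C=I$.

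Under zero-out adjacency, the pair (1) with $\theta=Cx$ dominates this algorithm, also for adaptively chosen gradients. This follows from Lemma 4.5 of Choquette-Choo et al. (2024) after conditioning on the participation of the other records, as in Lemma 3.2 of Choquette-Choo et al. (2025). The pair is attained when the target's gradient is a fixed unit vector and all other gradients vanish.

**Mixtures.** A *mixture* is a probability distribution $\pi$ with finite support $\Theta\subset\mathbb R^n$. It is *nonnegative* if $\langle\theta,\theta'\rangle\ge0$ for all $\theta,\theta'\in\Theta$. Every algorithm above gives a nonnegative mixture. A mixture is *symmetric* if $\pi$ is uniform and a group of orthogonal maps permutes $\Theta$ transitively. DP-SGD with random allocation is symmetric, because the steps of each epoch can be permuted.

**The exact noise.** Let $H_{e^\varepsilon}(Q\|P)=\sup_A\{Q(A)-e^\varepsilon P(A)\}$, which is the total variation at $\varepsilon=0$. Define

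$$\sigma_*(\varepsilon,\delta)=\inf\bigl\{\sigma>0:\ H_{e^\varepsilon}(Q_\sigma\|P)\le\delta\ \text{ and }\ H_{e^\varepsilon}(P\|Q_\sigma)\le\delta\bigr\}.$$

Every larger $\sigma$ meets the target, since adding noise is post-processing. With equally likely hypotheses, $\sigma_*(0,\lambda)$ is the least noise that keeps the accuracy of all membership tests at or below $\frac12+\frac\lambda2$.

## 3 The Converse to the Chi-Square Bound

A large second moment may be caused by outputs too rare to help an attacker. We now show that it always yields a good test at a somewhat lower noise level. The overlaps may have either sign in the next two results.

**Theorem 3.1 (Splitting a mixture).** *Let $\pi$ be any mixture, let $\sigma>0$ and $\kappa>\sqrt2$, and put $a=\kappa^2/2-1$.*

*(i) For every $y>0$ there is a set $G\subseteq\Theta$ with the following two properties. First,*

$$\sum_{\theta,\theta'\in G}\pi(\theta)\pi(\theta')\,e^{\langle\theta,\theta'\rangle/(\kappa\sigma)^2}\le y.\tag{5}$$

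*Second, for every $\alpha\in(0,1)$ a single test has type-I error at most $\alpha$ under $P$ and type-II error at most $(\alpha y)^{-a}$ under $N(\theta/\sigma,I_n)$ for every $\theta\in\Theta\setminus G$.*

*(ii) Let $R$ be the minimum of $\sum_{\theta,\theta'}\nu(\theta)\nu(\theta')e^{\langle\theta,\theta'\rangle/(\kappa\sigma)^2}$ over probability distributions $\nu$ on $\Theta$. Then*

$$d_{\rm TV}(P,Q_\sigma)\ge1-R^{-(1-2/\kappa^2)}.\tag{6}$$

*If $\pi$ is symmetric, then $R=1+\chi^2(\kappa\sigma)$.*

The test squares a likelihood ratio taken at noise $\kappa\sigma$ and smooths the result with Gaussian noise. Reverse hypercontractivity shows that the smoothed statistic is large with high probability under each component outside $G$.

For one epoch of random allocation, (6) shows that the total variation tends to one when $\sigma^2=1/(b\ln M)$ with fixed $b>2$. This recovers the location of the barrier of Ertan and van Dijk (2026a). Inequality (6) supplies such a barrier for every sampling scheme and noise correlation.

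To state the sense in which $\sqrt2$ is optimal, take a sequence of mixtures $\pi_k$ with noise levels $\sigma_k$. The sequence is *contiguous* if events whose probability under $P$ tends to zero also have probability tending to zero under the mixtures. We say that *the second moment method succeeds* at these noise levels if, for every $\beta>0$, there are sets $G_k$ with $\limsup_k\pi_k(G_k^c)\le\beta$ for which

$$\sum_{\theta,\theta'\in G_k}\pi_k(\theta)\pi_k(\theta')e^{\langle\theta,\theta'\rangle/\sigma_k^2}$$

stays bounded. Success implies contiguity by the Cauchy–Schwarz inequality.

**Corollary 3.2 (The second moment method loses at most $\sqrt2$).** *If a sequence is contiguous at noise $\sigma_k$, then the second moment method succeeds at noise $\kappa\sigma_k$ for every $\kappa>\sqrt2$. This implication is false for every $0<\kappa<\sqrt2$.*

**Small targets.** When $\chi^2$ is small, (6) is of order $\chi^2$, while (3) is of order $\sqrt{\chi^2}$. We close this gap by applying (6) to a group of $N$ records. The total variation of the group is at most $N$ times that of one record, and with nonnegative overlaps its chi-square divergence is at least $N^2$ times as large.

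**Theorem 3.3 (Membership inference).** *For every symmetric nonnegative mixture and every $\sigma>0$,*

$$\min\Bigl\{\tfrac14\sqrt{\chi^2(2\sigma)},\ \tfrac12\Bigr\}\le d_{\rm TV}(P,Q_\sigma)\le\tfrac12\sqrt{\chi^2(\sigma)}.$$

*In particular, for DP-SGD with random allocation, all $M,E\ge1$ and all $0<\lambda<\frac12$,*

$$\tfrac14\,\sigma(M,E,\lambda)\le\sigma_*(0,\lambda)\le\sigma(M,E,\lambda).$$

## 4 The Noise for Every $(\varepsilon,\delta)$

We now turn to the privacy profile of a nonnegative mixture. Fix $\varepsilon\ge0$ and $0<\delta\le\frac14$, and put

$$\bar\varepsilon=\max\{\varepsilon,\delta\},\qquad \ell=1+\ln\frac{\min\{\bar\varepsilon,1\}}{\delta},\qquad N=\Bigl\lceil\frac{\ell}{\bar\varepsilon}\Bigr\rceil.\tag{7}$$

Components of total probability below $\delta$ need no protection, however large they are. A formula must therefore be able to discard them. For a set $G\subseteq\Theta$ of retained components, let $\xi=\theta\,\mathbf 1\{\theta\in G\}$ with $\theta\sim\pi$, and let $S_k$ be the sum of $k$ independent copies of $\xi$. For $s$ in the convex cone $\mathcal K$ generated by $\Theta$, define

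$$\|s\|_G=\inf\bigl\{v>0:\ \mathbb E\,e^{\langle\xi,s\rangle/v}\le e^{\bar\varepsilon}\bigr\}.\tag{8}$$

This is an exponential Orlicz norm of the overlap of $s$ with a random record. Finally, let

$$V(G)=\min\Bigl\{v\ge0:\ \|\theta\|_G\le v\ \text{ for all }\theta\in G,\quad \Pr\bigl(\|S_N\|_G>v\bigr)\le e^{-\ell}\Bigr\},\tag{9}$$

and let $V_\beta$ be the minimum of $V(G)$ over the sets with $\pi(G^c)\le\beta$.

**Theorem 4.1 (Optimal noise).** *There are absolute constants $c_1,c_2>0$ such that for every nonnegative mixture, every $\varepsilon\ge0$ and every $0<\delta\le\frac14$,*

$$c_1V_{2\delta}\ \le\ \sigma_*(\varepsilon,\delta)^2\ \le\ c_2V_{\delta/2}.$$

*If the mixture is also symmetric, then $c_1V(\Theta)\le\sigma_*(\varepsilon,\delta)^2\le c_2V(\Theta)$.*

Both sides use the same $\bar\varepsilon$, $\ell$ and $N$, and they differ only in the discarded probability. For a symmetric mixture, $\|\theta\|_\Theta$ is the same for all $\theta\in\Theta$ and is at most $\|S_N\|_\Theta$. The first condition in (9) is then redundant, which gives (4).

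**Two examples.** For a single shift of length $\Delta$, we get $V(\Theta)=N\Delta^2/\bar\varepsilon$. This is of order $\Delta^2(\ell/\bar\varepsilon^2+1/\bar\varepsilon)$, the familiar variance of the Gaussian mechanism.

For DP-SGD with random allocation, throw $N$ balls into $M$ bins in each epoch, and let $n_{e,j}$ be the load of bin $j$ in epoch $e$. Then $V(\Theta)$ is the least $v$ for which

$$\prod_{e=1}^E\frac1M\sum_{j=1}^Me^{n_{e,j}/v}\le e^{\bar\varepsilon}$$

holds with probability at least $1-e^{-\ell}$. If $M\ge EN^2e^\ell$, then with at least this probability no two balls collide, and

$$V(\Theta)=\Bigl[\ln\bigl\{1+M(e^{\bar\varepsilon/E}-1)/N\bigr\}\Bigr]^{-1}.$$

At $\varepsilon=0$ and $\delta=\lambda$ we have $N=\lceil1/\lambda\rceil$, and this has the form of (2).

**The upper bound.** The moments accountant (Abadi et al., 2016) at integer order $k$ is an expectation over $k$ independent components. We let the number of components depend on the ones drawn so far.

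**Proposition 4.2 (Moments accountant with a random order).** *Let $\theta_1,\theta_2,\dots$ be independent draws from any mixture, and let $\tau\ge1$ be a bounded stopping time of this sequence. For every $\varepsilon\ge0$,*

$$H_{e^\varepsilon}(Q_\sigma\|P)\le\mathbb E\Bigl[\frac1\tau\exp\Bigl(\frac1{\sigma^2}\sum_{i<j\le\tau}\langle\theta_i,\theta_j\rangle-\varepsilon(\tau-1)\Bigr)\Bigr].$$

A constant $\tau=k\ge2$ gives $k^{-1}e^{(k-1)(D_k-\varepsilon)}$, where $D_k$ is the Rényi divergence of order $k$ of $Q_\sigma$ from $P$. Up to a factor of at most $e$, this is the conversion of Canonne et al. (2020).

Constant orders cannot give Theorem 4.1. Take one epoch of random allocation and $\varepsilon=1$. For the bound to reach $\delta$, we need $k\ge\frac12\ln(1/\delta)$ and $D_k\le2$. The event that all $k$ draws coincide gives $D_k\ge k/(2\sigma^2)-\ln M$, so

$$\sigma^2\ge\frac{\ln(1/\delta)}{4\ln M+8}.$$

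At fixed $\delta$ the exact variance is at most $(1+o(1))/(2\ln M)$ (Appendix B.2). A stopping time avoids this loss by ending the sequence when the draws begin to overlap heavily.

**The lower bound.** Group privacy limits what a test can learn about a group of order $N$ records. By the splitting argument of Theorem 3.1, the summed shift of such a group must have a bounded second moment outside an unlikely set. A second stopping argument turns this into the bounds in (9).

At $\varepsilon=0$ the formula reduces to a chi-square condition, with no symmetry needed.

**Corollary 4.3 (Membership inference with correlated noise).** *Let $\pi$ be nonnegative and $0<\lambda\le\frac14$. Let $W_\beta$ be the infimum of the $v>0$ for which some $G$ with $\pi(G^c)\le\beta$ satisfies*

$$\sum_{\theta,\theta'\in G}\pi(\theta)\pi(\theta')\bigl(e^{\langle\theta,\theta'\rangle/v}-1\bigr)\le\lambda^2.$$

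*Then $\frac{c_1}{4}W_{2\lambda}\le\sigma_*(0,\lambda)^2\le W_{\lambda/2}$.*

## 5 Related Work and Limitations

**Accounting for Gaussian mixtures.** For independent noise and random allocation, the profile can be computed numerically (Feldman and Shenfeld, 2026). For correlated noise, Choquette-Choo et al. (2024) bound it by conditional composition, while Choquette-Choo et al. (2025) and Dong and Ganesh (2026) estimate it by Monte Carlo. Schuchardt and Kalinin (2026) express the integer Rényi divergences through the overlaps and supplement them with conditional composition. These methods evaluate or bound a given mechanism. We know of no earlier expression that matches the optimal noise within absolute constants over all these mechanisms and targets.

**The second moment method.** The bound (3) is the standard tool for lower bounds in Gaussian detection (Ingster and Suslina, 2003; Addario-Berry et al., 2010), and discarding part of the prior is a standard refinement. Gaps of $\sqrt2$ between this method and known tests occur in several particular models (Banks et al., 2018). Perry et al. (2020) close such gaps by also conditioning on the noise. Corollary 3.2 shows that no refinement can gain more than $\sqrt2$ for any Gaussian mixture. The same ratio separates the $L^2$ threshold from the critical point in log-correlated multiplicative chaos (Kahane, 1985). For general kernels, Shamov (2016) derives regularity of the overlap from absolute continuity of the mixture.

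**Techniques.** Smoothing a test and applying reverse hypercontractivity is the method that Liu et al. (2020) use for strong converses in information theory. We apply it to a squared likelihood ratio, chosen by an energy minimization of the kind used in potential theory. Cutting a sum into runs goes back to Hoffmann-Jørgensen (1974).

**Limitations.** Our proof of Theorem 4.1 gives $c_1=10^{-9}$ and $c_2=2144$, and we have not optimized them. The theorem identifies the order of the optimal noise, and it does not replace a numerical accountant in a deployment. We also do not claim that (9) can be evaluated in polynomial time for every mixture. Theorems 3.3 and 4.1 need nonnegative overlaps. The model excludes fixed-size shuffling, where records do not participate independently. The lower bounds concern worst-case gradients and the release of all updates.

## 6 Conclusion

The noise that an amplified Gaussian mechanism needs is governed by the overlap of one record with a group of about $\ln(1/\delta)/\varepsilon$ others. This gives one formula, tight up to absolute constants, for all participation distributions and nonnegative strategy matrices. For membership inference the formula becomes a chi-square condition. The factor $\sqrt2$ that this condition loses for one epoch of random allocation is, at the level of detection thresholds, the most that it loses for any Gaussian mixture.

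## A Notation and Standard Facts

**Gaussian identities.** Throughout, $Z\sim N(0,I_n)$. Put $Y_\theta(z)=\exp(\langle\theta,z\rangle/\sigma-|\theta|^2/(2\sigma^2))$, so that $L=dQ_\sigma/dP=\sum_\theta\pi(\theta)Y_\theta$. The Gaussian moment generating function gives

$$\mathbb E\prod_{i\le k}Y_{\theta_i}(Z)=\exp\Bigl(\sum_{i<j\le k}\frac{\langle\theta_i,\theta_j\rangle}{\sigma^2}\Bigr),\qquad \mathbb E\,Y_\theta(s/\sigma+Z)=e^{\langle\theta,s\rangle/\sigma^2}.\tag{10}$$

In particular, $\sum_{\theta,\theta'}\nu(\theta)\nu(\theta')e^{\langle\theta,\theta'\rangle/\sigma^2}=\mathbb E(\sum_\theta\nu(\theta)Y_\theta(Z))^2$ is convex in $\nu$. We also use

$$e^{x_1+\dots+x_k}-1\ge\sum_i(e^{x_i}-1)\quad\text{for }x_i\ge0,\qquad e^{x/4}-1\le\tfrac14(e^x-1).\tag{11}$$

**Groups.** Let $\hat S_k$ be the sum of $k$ independent draws from $\pi$, and let $Q^{(k)}$ be the distribution of $\hat S_k/\sigma+Z$. Suppose that $H_{e^\varepsilon}(Q_\sigma\|P)\le\delta$. Then $Q^{(j+1)}(A)=\mathbb E\,Q_\sigma(A-\hat S_j/\sigma)\le e^\varepsilon Q^{(j)}(A)+\delta$, and by induction

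$$Q^{(k)}(A)\le e^{k\varepsilon}P(A)+ke^{(k-1)\varepsilon}\delta.\tag{12}$$

**The norm.** For $v>0$ and $s\in\mathcal K$, the inequality $\|s\|_G\le v$ holds exactly when $\mathbb Ee^{\langle\xi,s\rangle/v}\le e^{\bar\varepsilon}$. Nonnegativity of the overlaps and convexity of the exponential give

$$\|s\|_G\le\|s+t\|_G\le\|s\|_G+\|t\|_G\qquad(s,t\in\mathcal K).\tag{13}$$

**Standard results.**

**Fact A.1 (Reverse hypercontractivity; Borell, 1982; Mossel et al., 2013).** *Let $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,Z)$ and $\|f\|_p=(\mathbb Ef(Z)^p)^{1/p}$. If $f>0$, $q<p<1$ are nonzero, and $0\le\rho\le\sqrt{(1-p)/(1-q)}$, then $\|T_\rho f\|_q\ge\|f\|_p$.*

**Fact A.2 (Convex rearrangement; Ehrhard, 1983; Valettas, 2019, Lemma 2.2).** *If $f:\mathbb R^n\to\mathbb R$ is convex, then $f(Z)$ has the distribution of $g(Z_1)$ for a convex nondecreasing $g:\mathbb R\to\mathbb R$.*

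**Fact A.3 (von Bahr and Esseen, 1965).** *Independent centered variables satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for $1\le p\le2$.*

## B Proofs

### B.1 From a second moment to a test

Fix $\sigma>0$, $\kappa>\sqrt2$ and $a=\kappa^2/2-1$. For a finitely supported nonnegative measure $\nu$ on $\mathbb R^n$, define its potential and energy by

$$u_\nu(s)=\sum_t\nu(t)\,e^{\langle s,t\rangle/(\kappa\sigma)^2},\qquad \mathcal E(\nu)=\sum_s\nu(s)u_\nu(s).$$

**Lemma B.1.** *For every such $\nu\ne0$ there is a function $\Psi>0$ with $\mathbb E\Psi(Z)=1$ and*

$$\mathbb E\,\Psi(s/\sigma+Z)^{-a}\le\Bigl(\frac{\mathcal E(\nu)}{u_\nu(s)^2}\Bigr)^a\qquad\text{for all }s\in\mathbb R^n.$$

*The function $\Psi$ is nondecreasing in every direction that has nonnegative inner product with all points of the support of $\nu$.*

*Proof.* Put $\rho=1/\kappa$, and let

$$L_\nu(z)=\sum_t\nu(t)\exp\Bigl(\frac{\langle t,z\rangle}{\kappa\sigma}-\frac{|t|^2}{2(\kappa\sigma)^2}\Bigr),\qquad \Psi=\frac{T_\rho(L_\nu^2)}{\mathcal E(\nu)}.$$

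By (10) at noise $\kappa\sigma$, we have $\mathbb EL_\nu(Z)^2=\mathcal E(\nu)$, so $\mathbb E\Psi(Z)=1$. The monotonicity of $L_\nu$ passes to $\Psi$.

Fix $s$ and let $f(z)=L_\nu(s/(\kappa\sigma)+z)^2/\mathcal E(\nu)$. Then $\Psi(s/\sigma+z)=T_\rho f(z)$, and (10) gives $\|f\|_{1/2}=u_\nu(s)^2/\mathcal E(\nu)$. Since $\rho^2=(1-\frac12)/(1+a)$, Fact A.1 gives $\|T_\rho f\|_{-a}\ge\|f\|_{1/2}$, which is the claim. ∎

**Lemma B.2.** *Let $m$ be a finitely supported nonnegative measure of total mass at most one, and let $y>0$. There is a set $B\subseteq\mathbb R^n$ such that*

$$\sum_{t\notin B}m(t)\,e^{\langle s,t\rangle/(\kappa\sigma)^2}\le y\qquad\text{for all }s\notin B,\tag{14}$$

*and for every $\alpha\in(0,1)$ there is an event $A$ with*

$$P(A)\le\alpha,\qquad \Pr(s/\sigma+Z\notin A)\le(\alpha y)^{-a}\quad\text{for all }s\in B.$$

*If $m$ is supported in the cone $\mathcal K$ of a nonnegative mixture, then $A+\mathcal K\subseteq A$. If a group of orthogonal maps preserves $m$, then $B$ can be chosen invariant under it.*

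*Proof.* For $m=0$ take $B=A=\emptyset$. Otherwise let $\nu$ minimize the convex function $\mathcal E(\nu)-2y\sum_t\nu(t)$ subject to $0\le\nu\le m$. In the invariant case, average $\nu$ over the permutations that the group induces on the support of $m$. The result is an invariant minimizer.

The partial derivative of the objective in $\nu(t)$ is $2(u_\nu(t)-y)$. Hence $\nu(t)=m(t)$ wherever $u_\nu(t)<y$, and $u_\nu(t)\le y$ wherever $\nu(t)>0$. The first property shows that $\nu\ne0$ and gives (14) for $B=\{s:u_\nu(s)\ge y\}$. The second gives $\mathcal E(\nu)\le y$.

For $s\in B$, Lemma B.1 now gives $\mathbb E\Psi(s/\sigma+Z)^{-a}\le y^{-a}$. Take $A=\{\Psi\ge1/\alpha\}$, and apply Markov's inequality to $\Psi$ and to $\Psi^{-a}$. The inclusion $A+\mathcal K\subseteq A$ follows from the monotonicity of $\Psi$. ∎

### B.2 The converse and its consequences

*Proof of Theorem 3.1.* For (i), apply Lemma B.2 to $m=\pi$, take $G=\Theta\setminus B$, and sum (14) against $\pi$ over $s\in G$.

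For (ii), let $\nu$ attain $R$. Moving $\nu$ toward the point mass at $\theta\in\Theta$ changes the energy at rate $2(u_\nu(\theta)-R)$, so $u_\nu\ge R$ on $\Theta$. Lemma B.1 gives $\mathbb E_{Q_\sigma}\Psi^{-a}\le R^{-a}$. Let $p$ and $q$ be the densities of $P$ and $Q_\sigma$. By Hölder's inequality,

$$1-d_{\rm TV}(P,Q_\sigma)=\int\min\{p,q\}\le\int(p\Psi)^{\frac a{1+a}}(q\Psi^{-a})^{\frac1{1+a}}\le R^{-\frac a{1+a}},$$

and $a/(1+a)=1-2/\kappa^2$. For a symmetric mixture, averaging $\nu$ over the group gives $\pi$ and does not increase the energy. So $R=1+\chi^2(\kappa\sigma)$. ∎

*Proof of Corollary 3.2.* Let $G_k(y)$ be the set of Theorem 3.1(i) for $\pi_k$, and fix $\beta>0$. It suffices to find one $y$ with $\limsup_k\pi_k(G_k(y)^c)\le\beta$. If there is none, choose $k_1<k_2<\cdots$ with $\pi_{k_j}(G_{k_j}(j)^c)>\beta$. The test with $y=j$ and $\alpha=j^{-1/2}$ has type-I error tending to zero and power at least $\beta(1-j^{-a/2})$. This contradicts contiguity.

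Now let $\kappa^2<b<2$, and take one epoch of random allocation with $1/\sigma^2=b\ln M$. Then $L$ is the average of $M$ independent copies of a variable $Y>0$ with $\mathbb EY^p=M^{bp(p-1)/2}$. Choose $1<p<\min\{2,2/b\}$. Fact A.3 gives

$$\mathbb E|L-1|^p\le2M^{1-p}\bigl(1+M^{bp(p-1)/2}\bigr)\longrightarrow0.$$

So the total variation tends to zero, and the sequence is contiguous. At noise $\kappa\sigma$, for any $G$ with $\pi(G)\ge\frac12$, the diagonal terms of (5) sum to at least $\frac12M^{b/\kappa^2-1}$, which tends to infinity. ∎

*Proof of Theorem 3.3.* The upper bound is (3). For the lower bound, put $c=\chi^2(2\sigma)$ and assume $c>0$. Fix an integer $N\ge1$, and consider the mixture given by $\hat S_N$. Every distribution on its support is the distribution of $\theta_1+\dots+\theta_N$ for some random tuple in $\Theta^N$. Let $\bar\nu$ be the average of the $N$ marginals of this tuple, and let primes denote an independent copy. By (11),

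$$\mathbb E\exp\Bigl(\sum_{i,j}\frac{\langle\theta_i,\theta_j'\rangle}{4\sigma^2}\Bigr)\ge1+N^2\sum_{\theta,\theta'}\bar\nu(\theta)\bar\nu(\theta')\bigl(e^{\langle\theta,\theta'\rangle/(4\sigma^2)}-1\bigr)\ge1+N^2c.$$

The last step holds because $\pi$ minimizes the energy on $\Theta$. Theorem 3.1(ii) with $\kappa=2$ and (12) with $\varepsilon=0$ give

$$N\,d_{\rm TV}(P,Q_\sigma)\ge d_{\rm TV}(P,Q^{(N)})\ge1-(1+N^2c)^{-1/2}.$$

If $c>4$, then $N=1$ gives a total variation above $\frac12$. Otherwise choose $N$ with $x=N\sqrt c\in[1,2]$. On this interval $1-(1+x^2)^{-1/2}\ge x/4$, because the left side is concave there and the inequality holds at both ends. Hence $d_{\rm TV}(P,Q_\sigma)\ge\sqrt c/4$.

Finally, if $\sigma$ meets a target $\lambda<\frac12$, then $\chi^2(2\sigma)\le16\lambda^2$, and (11) gives $\chi^2(4\sigma)\le4\lambda^2$. For random allocation, $\chi^2(\sigma)=(1+(e^{1/\sigma^2}-1)/M)^E-1$ is strictly decreasing and equals $4\lambda^2$ at (2). So $4\sigma\ge\sigma(M,E,\lambda)$. ∎

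### B.3 Stopping times and the two directions

*Proof of Proposition 4.2.* Fix $z$. The products $\prod_{i\le k}\bigl(Y_{\theta_i}(z)/L(z)\bigr)$ form a martingale with mean one, so the product stopped at $\tau$ also has mean one. Bernoulli's inequality gives $(x-1)_+\le x^k/k$ for $x\ge0$. With $x=e^{-\varepsilon}L$ this reads $(L-e^\varepsilon)_+L^{-k}\le e^{-\varepsilon(k-1)}/k$. Therefore

$$(L(z)-e^\varepsilon)_+=\mathbb E\Bigl[\frac{(L(z)-e^\varepsilon)_+}{L(z)^\tau}\prod_{i\le\tau}Y_{\theta_i}(z)\Bigr]\le\mathbb E\Bigl[\frac{e^{-\varepsilon(\tau-1)}}{\tau}\prod_{i\le\tau}Y_{\theta_i}(z)\Bigr].$$

Integrate over $z\sim P$. Since $\tau$ does not depend on $z$, Tonelli's theorem and (10) give the claim. ∎

The next lemma is a form of the Hoffmann-Jørgensen inequality.

**Lemma B.3.** *Let $\|\cdot\|$ satisfy (13) and $\|0\|=0$ on a cone. Let $S_k$ be the sum of $k$ independent identically distributed elements of the cone, each of norm at most $v$. Then for every integer $j\ge1$,*

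$$\Pr(\|S_k\|>2jv)\le\Pr(\|S_k\|>v)^j.$$

*Proof.* Cut the infinite sequence of summands into runs, ending a run as soon as its sum has norm above $v$. The sum of a finished run has norm at most $2v$, and that of an unfinished run has norm at most $v$. So $\|S_k\|>2jv$ requires each of the first $j$ runs to finish within $k$ terms. Given the earlier runs, each does so with probability $\Pr(\|S_k\|>v)$, by the monotonicity in (13). ∎

The following auxiliary lemma lets us work with one order of the pair. Lebeda et al. (2025, Conjecture 12) formulated its Poisson case.

**Lemma B.4.** *For every mixture and every $\varepsilon\ge0$, $H_{e^\varepsilon}(P\|Q_\sigma)\le H_{e^\varepsilon}(Q_\sigma\|P)$.*

*Proof.* The function $\ln L$ is convex. By Fact A.2, $L(Z)$ has the distribution of $e^{g(Z_1)}$ with $g$ convex and nondecreasing. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and put $J(z)=\int_z^\infty e^g\varphi$. Then

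$$h(t):=\mathbb E(L-t)_+=\sup_z\{J(z)-t\bar\Phi(z)\}.$$

Let $h_\mu(t)=\sup_z\{\bar\Phi(z-\mu)-t\bar\Phi(z)\}$ be the same function for a single shift $\mu$. Take any $\delta'\in(h(e^\varepsilon),1)$. Choose $\mu>0$ with $h_\mu(e^\varepsilon)=\delta'$, and let $z_1$ attain that supremum.

The function $D(z)=J(z)-\bar\Phi(z-\mu)$ vanishes at $\pm\infty$, and $D(z_1)<0$. Its derivative is $(e^{\mu z-\mu^2/2}-e^{g(z)})\varphi(z)$, so by convexity of $g$ the set $\{D'>0\}$ is an interval. To the right of this interval $D\ge0$, so $z_1$ does not lie there. On $(-\infty,z_1]$ the function $D$ is therefore first nonincreasing and then possibly increasing, which gives $D\le0$ on that half-line.

For $z\le z_1$ it follows that $J(z)-e^{-\varepsilon}\bar\Phi(z)\le h_\mu(e^{-\varepsilon})$. For $z>z_1$,

$$J(z)-e^{-\varepsilon}\bar\Phi(z)\le\delta'+(e^\varepsilon-e^{-\varepsilon})\bar\Phi(z_1)=\bar\Phi(z_1-\mu)-e^{-\varepsilon}\bar\Phi(z_1)\le h_\mu(e^{-\varepsilon}).$$

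Thus

$$H_{e^\varepsilon}(P\|Q_\sigma)=1-e^\varepsilon+e^\varepsilon h(e^{-\varepsilon})\le1-e^\varepsilon+e^\varepsilon h_\mu(e^{-\varepsilon})=\delta',$$

where the last equality holds because the two orders agree for a single shift. Let $\delta'$ decrease to $h(e^\varepsilon)$. ∎

### B.4 The upper bound in Theorem 4.1

Fix $G$ with $\pi(G^c)\le\delta/2$ and a number $v>V(G)$. We show that $\sigma^2=2144\,v$ meets the target. This proves both upper bounds, since $G=\Theta$ is allowed. Write $\|\cdot\|=\|\cdot\|_G$ and $\varepsilon'=\bar\varepsilon/8$, and let $\tilde Q$ be the distribution of $\xi/\sigma+Z$. Note that $\ell\ge1$.

*Step 1, the stopping time.* Cut a sequence of independent copies $\xi_1,\xi_2,\dots$ of $\xi$ into runs. A run ends when its sum has norm above $v$ or its length reaches $N$. The lengths $T_1,T_2,\dots$ are independent and identically distributed. Put $\tau=T_1+\dots+T_{67}$. The sum of every run has norm at most $2v$, so $\|S_k\|\le134v$ for $k\le\tau$.

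Since $2/\sigma^2=1/(8\cdot134v)$, Jensen's inequality gives $\mathbb E_\xi e^{2\langle\xi,S_k\rangle/\sigma^2}\le e^{\varepsilon'}$ for $k\le\tau$. Hence

$$X_k=\exp\Bigl(\frac2{\sigma^2}\sum_{i<j\le k}\langle\xi_i,\xi_j\rangle-\varepsilon'(k-1)\Bigr),$$

stopped at $\tau$, is a supermartingale with $X_1=1$. Proposition 4.2 and the Cauchy–Schwarz inequality give

$$H_{e^{\varepsilon'}}(\tilde Q\|P)\le\mathbb E\bigl[X_\tau^{1/2}\,\tau^{-1}e^{-\varepsilon'(\tau-1)/2}\bigr]\le\Bigl(\mathbb E\bigl[\tau^{-2}e^{-\varepsilon'(\tau-1)}\bigr]\Bigr)^{1/2}.\tag{15}$$

*Step 2, runs are long.* For $1\le k<N$, let $p_k=\Pr(T_1\le k)=\Pr(\|S_k\|>v)$. The sum $S_N$ contains $\lfloor N/k\rfloor\ge N/(2k)$ disjoint blocks of length $k$. If $\|S_N\|\le v$, then every block has norm at most $v$. Therefore

$$(1-p_k)^{\lfloor N/k\rfloor}\ge1-e^{-\ell}\ge e^{-1/2},$$

and so $p_k\le k/N$. Thus $\Pr(T_1\le x)\le x/N$ for all $x\ge0$, and

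$$\mathbb E(T_1+T_2+T_3)^{-2}\le\int_0^\infty2x^{-3}\min\{1,(x/N)^3\}\,dx=\frac3{N^2}.$$

Next put $t=e^{-\ell/8}$. We have $\Pr(T_1<N)\le t^8$ and $e^{-\varepsilon'N}\le t$, so

$$\mathbb Ee^{-\varepsilon'T_1}\le t+t^8(1-t)\le\sqrt t=e^{-\ell/16}.$$

The second inequality uses $\sqrt t-t\ge\frac12\sqrt t\,(1-t)$ and $t^{7.5}\le e^{-15/16}<\frac12$.

*Step 3, conclusion.* In (15), bound $\tau^{-2}$ with the first three runs and $e^{-\varepsilon'(\tau-1)}$ with the other $64$. By independence and $1/N\le\min\{\bar\varepsilon,1\}=\delta e^{\ell-1}$,

$$H_{e^{\varepsilon'}}(\tilde Q\|P)\le\frac{\sqrt3}{N}e^{-2\ell}\le\sqrt3\,e^{-2}\delta\le\frac\delta4.$$

If $\varepsilon\ge\delta$, then $\varepsilon'\le\varepsilon$ and the same bound holds at $\varepsilon$. If $\varepsilon<\delta$, passing from $\varepsilon'=\delta/8$ to $\varepsilon$ adds at most $e^{\delta/8}-1\le\delta/4$. Finally, $d_{\rm TV}(Q_\sigma,\tilde Q)\le\pi(G^c)\le\delta/2$. So $H_{e^\varepsilon}(Q_\sigma\|P)\le\delta$, and Lemma B.4 gives the other order. ∎

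### B.5 The lower bound in Theorem 4.1

Suppose that $\sigma$ meets the target. Multiplying $\Theta$ by a constant multiplies $V(G)$ by its square, so we may assume $\sigma=1$. The target is also met at $\bar\varepsilon$, and in this subsection we write $\varepsilon$ for $\bar\varepsilon$. We construct $G$ with $\pi(G^c)\le2\delta$ and $V(G)\le10^9$.

*Step 1, the group.* Put

$$b=\ell+\varepsilon,\qquad k=\max\Bigl\{1,\Bigl\lfloor\frac{\ell}{16\varepsilon}\Bigr\rfloor\Bigr\},\qquad p=\min\{\tfrac14,e^{-\ell/2}\}.$$

Since $k\ge\max\{1,\ell/(32\varepsilon)\}$, we have $N\le32k$ and $k\varepsilon\le b\le33k\varepsilon$. Also $p\ge e^{-2\ell}$. We claim that for all events $A$,

$$Q^{(k)}(A)\le e^bP(A)+p.\tag{16}$$

For $k=1$ this holds because $\delta\le\min\{\frac14,e^{1-\ell}\}\le p$. For $k\ge2$, use (12) together with $\delta\le\varepsilon e^{1-\ell}$ and $\ell e^{-\ell/4}\le4/e$, which give

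$$ke^{k\varepsilon}\delta\le\frac{e\ell}{16}e^{-15\ell/16}\le\frac14e^{-\ell/2}\le p.$$

*Step 2, detectable sets are unlikely.* Let $\alpha_0=e^{-3b}/10$. Call $B\subseteq\mathbb R^n$ *detectable* if some event $A$ satisfies

$$A+\mathcal K\subseteq A,\qquad P(A)\le\alpha_0,\qquad \Pr(s+Z\in A)\ge1-\alpha_0\quad\text{for all }s\in B.$$

Every detectable set satisfies

$$\pi(B)\le2\delta,\qquad\Pr(\hat S_k\in B)\le\tfrac54p.\tag{17}$$

Indeed, $A+\mathcal K\subseteq A$ gives $\Pr(\theta+Z\in A)\ge P(A)$ for every $\theta\in\Theta$. Since $e^\varepsilon-1\le e^\varepsilon\min\{\varepsilon,1\}\le e^b\delta$, we get

$$(1-2\alpha_0)\,\pi(B)\le Q_1(A)-P(A)\le\delta+(e^\varepsilon-1)\alpha_0\le1.1\,\delta.$$

For the second bound, (16) gives $(1-\alpha_0)\Pr(\hat S_k\in B)\le e^b\alpha_0+p\le1.1\,p$.

*Step 3, the retained components.* We apply Lemma B.2 twice, with $\kappa=2$, $y=e^{12b}$ and $\alpha=e^{-6b}\le\alpha_0/2$. Then $a=1$, and both errors of the test in that lemma are at most $\alpha$.

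First let $m$ be the distribution of $\hat S_k$. We obtain a detectable set $B_1$ with

$$\mathbb E\bigl[\mathbf 1\{\hat S_k\notin B_1\}\,e^{\langle s,\hat S_k\rangle/4}\bigr]\le y\qquad(s\notin B_1).\tag{18}$$

This inequality says little about the components in

$$F=\bigl\{\theta\in\Theta:\Pr(\theta+\hat S_{k-1}\in B_1)>\tfrac34\bigr\},$$

so we treat them separately. Let $n_F$ count the summands of $\hat S_k$ that lie in $F$, and put $\omega=k\pi(F)$. Then $\mathbb E[n_F\mathbf 1\{\hat S_k\in B_1\}]\ge\frac34\omega$ and $\mathbb En_F^2\le\omega+\omega^2$. The Cauchy–Schwarz inequality and (17) give $\frac9{16}\omega^2\le\frac5{16}(\omega+\omega^2)$, so $\omega\le2$.

We may therefore apply Lemma B.2 to the restriction of $\frac k2\pi$ to $F$. This gives a set $B_2$ with

$$k\sum_{\theta\in F\setminus B_2}\pi(\theta)\,e^{\langle s,\theta\rangle/4}\le2y\qquad(s\notin B_2).\tag{19}$$

The set $B=B_1\cup B_2$ is detectable, by the union of the two events. Put $G=\Theta\setminus B$. Then $\pi(G^c)\le2\delta$ by (17).

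For a symmetric mixture we choose $B_1$ invariant. Then $F$ is invariant, and we choose $B_2$ invariant too. The set $G$ is then invariant and nonempty, so $G=\Theta$.

*Step 4, two bounds on overlaps.* Fix $s\in\mathcal K\setminus B$. Write $\hat S_k=\theta_1+\dots+\theta_k$, $\xi_i=\theta_i\mathbf 1\{\theta_i\in G\}$, $w_i=\langle s,\xi_i\rangle\ge0$ and $U_j=w_1+\dots+w_j$. The definition of $F$, (11) and (18) give

$$k\sum_{\theta\notin F}\pi(\theta)\bigl(e^{\langle s,\theta\rangle/4}-1\bigr)\le4\,\mathbb E\Bigl[\mathbf 1\{\hat S_k\notin B_1\}\sum_{i\le k}\bigl(e^{\langle s,\theta_i\rangle/4}-1\bigr)\Bigr]\le4y.$$

Adding (19),

$$1+k\,\mathbb E(e^{w_1/4}-1)\le1+6y\le e^{14b}.\tag{20}$$

Since $U_k\le\langle s,\hat S_k\rangle$, Markov's inequality with (17) and (18) gives

$$\Pr(U_k>64b)\le\tfrac54p+ye^{-16b}\le\tfrac32p\le p^{2/3}.\tag{21}$$

*Step 5, the norm is bounded outside $B$.* We show that $\|s\|_G\le v_0:=132000$.

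If $k=1$, then (20) gives $\mathbb Ee^{w_1/4}\le e^{14b}\le e^{462\varepsilon}$. By Jensen's inequality, $\|s\|_G\le4\cdot462\le v_0$.

If $k\ge2$, then $\varepsilon\le\ell/32$ and $b\le2\ell\le4\ln(1/p)$. Let $T$ be the first $j\le k$ with $U_j>64b$, and let $T=k$ if there is none. Then $U_T\le64b+\max_{i\le k}w_i$, so (20) gives

$$\mathbb Ee^{U_T/4}\le e^{16b}\bigl(1+k\,\mathbb E(e^{w_1/4}-1)\bigr)\le e^{30b}\le p^{-120}.$$

The events $\{U_T>64b\}$ and $\{U_k>64b\}$ coincide. By Hölder's inequality and (21),

$$\mathbb E\bigl[e^{U_T/4000}\,\mathbf 1\{U_T>64b\}\bigr]\le\bigl(p^{-120}\bigr)^{0.001}\bigl(p^{2/3}\bigr)^{0.999}\le p^{1/2}\le\tfrac12.$$

Put $\gamma=\mathbb Ee^{w_1/4000}\ge1$. The process $e^{U_j/4000}\gamma^{-j}$ is a martingale with mean one, and $T=k$ on $\{U_T\le64b\}$. Optional stopping gives

$$1=\mathbb E\bigl[e^{U_T/4000}\gamma^{-T}\bigr]\le e^{0.016\,b}\gamma^{-k}+\tfrac12.$$

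Hence $\gamma^k\le2e^{0.016\,b}\le e^b$, and $\gamma\le e^{33\varepsilon}$. By Jensen's inequality, $\|s\|_G\le33\cdot4000=v_0$.

*Step 6, conclusion.* Step 5 gives $\|\theta\|_G\le v_0$ for all $\theta\in G$. Together with (13) and (17), it also gives

$$\Pr(\|S_k\|_G>v_0)\le\Pr(\hat S_k\in B)\le p^{2/3}\le e^{-\ell/3}.$$

Lemma B.3 with $j=15$ gives $\Pr(\|S_k\|_G>30v_0)\le e^{-5\ell}$. Since $N\le32k$, (13) and a union bound over $32$ blocks give

$$\Pr(\|S_N\|_G>960v_0)\le32e^{-5\ell}\le e^{-\ell}.$$

Thus $V(G)\le960v_0<10^9$. This proves both lower bounds with $c_1=10^{-9}$. ∎

### B.6 Membership inference without symmetry

*Proof of Corollary 4.3.* The sum in the corollary is the chi-square divergence of the distribution of $\xi/\sqrt v+Z$ from $P$. If it is at most $\lambda^2$ and $\pi(G^c)\le\lambda/2$, then (3) and the triangle inequality give $d_{\rm TV}(P,Q_{\sqrt v})\le\lambda$. This is the upper bound.

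For the lower bound, take $\varepsilon=0$ and $\delta=\lambda$ in (7), so that $\bar\varepsilon=\lambda$, $\ell=1$ and $N\ge1/\lambda$. Let $G$ attain $V_{2\lambda}$, and let $v>V(G)$. Put

$$f(s)=\mathbb Ee^{\langle\xi,s\rangle/v}-1,\qquad r=e^\lambda-1,\qquad X=\sum_{i\le N}f(\xi_i).$$

By (9), every $f(\xi_i)$ lies in $[0,r]$. By (11), $X\le f(S_N)$, so $\Pr(X>r)\le e^{-1}$. Lemma B.3 on the cone $[0,\infty)$ gives $\Pr(X>2jr)\le e^{-j}$. Since $\lambda\le\frac14$,

$$\mathbb EX\le\frac{2r}{1-e^{-1}}\le4\lambda.$$

The sum in the corollary equals $\mathbb Ef(\xi_1)=\mathbb EX/N\le4\lambda^2$. By (11), it is at most $\lambda^2$ when $v$ is replaced by $4v$. Hence $W_{2\lambda}\le4V_{2\lambda}$, and Theorem 4.1 gives the claim. ∎
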